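# Distributed Nonconvex Optimization: A Short Proof of $\epsilon$-Global Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Chebyshev-Proxy-and-Consensus-based Algorithm (CPCA) of He, He, Chen, and Guan lets a network of agents minimize the average of nonconvex univariate objectives. Their main theorem states that every agent obtains the global minimum within a prescribed error $\epsilon$. We give a short, self-contained proof based on a one-line inequality for two weighted averages. One choice of weights gives the accuracy, and another gives termination in logarithmically many rounds. No convergence theorem for consensus, monotonicity argument, or spectral estimate is needed. Like the original proof, ours starts from the uniform error bound specified for the local proxies. We show that this bound is attained for every Lipschitz objective, and that the theorem is false if the bound is replaced by the sampled test used to implement it.**

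## I. Introduction

In distributed optimization, agents that talk only to their neighbors minimize the average of their private objectives. For nonconvex objectives, descent methods generally guarantee only stationarity. He, He, Chen, and Guan [1] obtained a global guarantee for univariate problems. In their algorithm CPCA, each agent approximates its objective by a polynomial, the network averages the coefficients until a stopping test is passed, and each agent minimizes the polynomial it then holds. Their main result [1, Theorem 2] is that every returned value lies within $\epsilon$ of the global minimum. This article simplifies the proof of that result.

### A. Related Work

*Analysis of CPCA:* The central step in [1] is to show that the stopping test is sound [1, Theorem 1]. The authors first prove that the coordinatewise maxima and minima over the network are monotone in time. They then invoke the convergence of average consensus and pass to the limit, which places the true average between these extremes. Monotonicity is used again to cover the delay of the test. Termination and the number of rounds rest on a convergence rate quoted from [2].

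*Distributed Stopping:* The max/min test is due to Yadav and Salapaka [3]. Saraswat et al. [4] extend it to switching graphs through strict monotonicity of the extremes. Melbourne et al. [5] treat vector states and come closest to our argument. They observe that new states are convex combinations of old ones, so the convex hulls are nested and contain the limit. Both [4] and [5] import the convergence of consensus from earlier work.

*Contraction by Stochastic Matrices:* That averaging contracts diameters goes back to Doeblin and Dobrushin [6], and its use for consensus is standard; see [7]. Our Lemma 1 is a weak form of this classical fact, obtained from the independent coupling. We claim no novelty for the inequality.

*Approximation and Certificates:* Our Lemma 2 combines two textbook tools, aliasing of Chebyshev polynomials [8] and absolute convergence of Fourier series [9]. It is also known that finitely many samples cannot certify an optimum when no Lipschitz bound is available [10], [11].

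### B. Motivations

The analyses in [1], [4], [5] describe the target of consensus as the *limit* of the iterates, so they must control all future iterations. For CPCA this is unnecessary, because the target is the *mean* of the iterates at every time.

Consider the vectors held by the agents when the last test begins. The target is one weighted average of these vectors, and an agent's final vector is another. The test measures exactly their diameter. It therefore suffices to compare two averages of a single finite set.

### C. Contributions

- We prove the accuracy theorem of [1], together with simultaneous termination, from one elementary inequality. The weights, the consensus test, and the tolerances are those of [1]. The whole argument is Lemma 1 and Appendix A.
- The same inequality yields the $\mathcal O(\log\frac m\epsilon)$ bound on communication rounds, where $m$ is the largest degree of a proxy.
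- Separately from the main proof, we examine the approximation bound on which both proofs rely. It is always attainable, and it can be certified from a Lipschitz constant. It does not follow from the sampled test in [1].

### D. Organization and Notations

Sections II and III recall the problem and the algorithm. Section IV contains the analysis, Section V discusses the approximation stage, and Section VI concludes. The theorems are proved in the Appendix.

*Notations:* For a vector $c$, $c(k)$ is its $k$-th entry and $\|c\|_\infty=\max_k|c(k)|$. For a continuous function $g$ on $X$, $\|g\|_X=\max_{x\in X}|g(x)|$. A probability vector has nonnegative entries that sum to one.

## II. Problem Description and Preliminaries

### A. Problem Description

The agents $1,\dots,N$ are the vertices of a connected undirected graph of diameter $D$. Agent $i$ has neighbor set $\mathcal N_i$, a set $X_i\subset\mathbb R$, and an objective $f_i:X_i\to\mathbb R$. The agents seek

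$$
f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^N f_i,\qquad X=\bigcap_{i=1}^N X_i\neq\emptyset. \tag{1}
$$

The assumptions are those of [1].

**Assumption 1.** Each $f_i$ satisfies a Lipschitz condition on $X_i$.

**Assumption 2.** Each $X_i$ is a compact interval.

**Assumption 3.** The agents share a positive integer $U\ge D$.

Thus $X=[a,b]$. We take $a<b$. (If $a=b$, the analysis applies to the constant proxies $f_i(a)$.)

### B. Preliminaries

*Maximum consensus:* In each round, every agent takes the maximum of its own value and those of its neighbors. By induction, after $t$ rounds it holds the largest initial value within distance $t$. After $U$ rounds it holds the global maximum. Minima are found in the same way.

*Average consensus:* The lazy Metropolis matrix $W$ has entries $w_{ij}=1/(2\max\{|\mathcal N_i|,|\mathcal N_j|\})$ for $j\in\mathcal N_i$, diagonal entries $w_{ii}=1-\sum_{j\in\mathcal N_i}w_{ij}\ge\frac12$, and zeros elsewhere. Its rows and columns are probability vectors, and hence so are those of

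$$A=W^U.$$

Every entry of $A$ is positive, since a path of length at most $U$ can be extended to exactly $U$ steps by waiting at its end.

*Chebyshev polynomials:* Let $T_k(\cos\theta)=\cos k\theta$. A vector $c\in\mathbb R^{m+1}$ represents the polynomial

$$(\Phi c)(x)=\sum_{k=0}^m c(k)\,T_k\Big(\frac{2x-a-b}{b-a}\Big).$$

The map $\Phi$ is linear. Since $|T_k|\le1$ on $[-1,1]$,

$$\|\Phi c\|_X\le(m+1)\|c\|_\infty. \tag{2}$$

We write $I_ng$ for the polynomial of degree at most $n$ that interpolates $g$ on the grid

$$S_n=\Big\{\tfrac{a+b}2+\tfrac{b-a}2\cos\tfrac{j\pi}n:\ j=0,\dots,n\Big\}.$$

## III. CPCA: The Three Stages

Given $\epsilon>0$, fix $\epsilon_1,\epsilon_2>0$ with $\epsilon_1+\epsilon_2=\epsilon$. As in the analysis of [1], computations are exact.

### A. Construction of Local Chebyshev Proxies

The agents learn $a$ and $b$ by $U$ rounds of max/min consensus. Agent $i$ then runs through the degrees $2,4,8,\dots$ and selects a degree $m_i$ that meets the requirement

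$$\mathbf{G_1}:\qquad \|I_{m_i}f_i-f_i\|_X\le\epsilon_1. \tag{3}$$

It stores the coefficient vector $p_i^0$ defined by $\Phi p_i^0=I_{m_i}f_i$.

*Remark 1:* Requirement (3) is [1, Eq. (8)], and the proof of [1, Theorem 2] takes it as the output of this stage. Throughout, "CPCA" likewise means the algorithm whose first stage meets (3), whatever rule selects the degree. This excludes no Lipschitz objective (Section V-A). The sampled test of [1] does not by itself ensure (3), and no proof can cover that reading of the theorem (Section V-B).

### B. Consensus-based Information Dissemination

Let $m=\max_i m_i$ and $\delta=\epsilon_2/(m+1)$. The agents iterate

$$p_i^{t+1}=\sum_j w_{ij}\,p_j^t. \tag{4}$$

In parallel, they run coordinatewise maximum consensus on vectors $r_i^t$ and minimum consensus on vectors $s_i^t$, both started at $p_i^0$. At the times $t=U,2U,\dots$, agent $i$ tests whether

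$$\|r_i^t-s_i^t\|_\infty\le\delta. \tag{5}$$

If so, it stops and sets $K=t$. Otherwise it resets $r_i^t$ and $s_i^t$ to $p_i^t$ and continues.

*Remark 2:* Missing entries of a short vector are read as zeros. Averages, maxima, and minima of zeros are zero, so this is equivalent to padding all vectors to length $m+1$ at the outset. The length itself spreads by maximum consensus, so every agent knows $\delta$ by the first test.

### C. Polynomial Optimization

Agent $i$ returns $f_e^*=\min_{x\in X}(\Phi p_i^K)(x)$. It finds this value by comparing the endpoints of $X$ with the stationary points of the polynomial in $X$.

## IV. Performance Analysis

### A. Accuracy

The following lemma bounds the distance between two averages of the same points.

**Lemma 1.** *Let $z_1,\dots,z_N$ be vectors with $\|z_j-z_k\|_\infty\le\Delta$ for all $j,k$. For any probability vectors $\alpha,\beta\in\mathbb R^N$,*

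$$\Big\|\sum_j\alpha_jz_j-\sum_k\beta_kz_k\Big\|_\infty\le(1-\alpha^\top\beta)\,\Delta.$$

*Proof:* The difference equals $\sum_{j\ne k}\alpha_j\beta_k(z_j-z_k)$, and these nonnegative weights sum to $1-\alpha^\top\beta$. ∎

We now state the main theorem [1, Theorem 2], with termination made explicit. Termination is Lemma 1 for two rows of $A$. Accuracy is Lemma 1 for one row of $A$ and the uniform vector.

**Theorem 1.** *Under Assumptions 1–3 and for any $\epsilon>0$, all agents running CPCA stop at the same finite time, and each returns a value with $|f_e^*-f^*|\le\epsilon$.*

*Proof:* See Appendix A. ∎

### B. Complexity

The same argument recovers the query and communication bounds of [1, Theorem 3]. Let $\gamma\in(0,1]$ be the smallest entry of $AA^\top$.

**Theorem 2.** *Each agent builds its proxy from $\mathcal O(m)$ function values. For a fixed network, fixed $U$, fixed objectives, and $\epsilon_1=\epsilon_2=\epsilon/2$, CPCA uses $\mathcal O(\log\frac m\epsilon)$ rounds of communication as $\epsilon\to0$.*

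*Proof:* See Appendix B. ∎

As in [1, Theorem 3], the implied constant depends on the network. Ours is proportional to $U/\gamma$, which can be much larger than the constant available from [2]. We do not revisit the count of floating-point operations in [1].

## V. Further Discussions

### A. Degrees of Polynomial Approximations

The next lemma shows that doubling the degree always reaches (3). Its rate is not optimal, but it is explicit and has a short proof.

**Lemma 2.** *If $g$ is $L$-Lipschitz on $X$, then $\|I_ng-g\|_X\le L(b-a)/\sqrt n$ for all $n\ge1$. Moreover, the Chebyshev coefficients of $I_ng$ are bounded independently of $n$.*

*Proof:* Put $\Lambda=L(b-a)/2$ and $h(\theta)=g(\frac{a+b}2+\frac{b-a}2\cos\theta)$. The function $h$ is even, $2\pi$-periodic, and Lipschitz, with $|h'(\theta)|\le\Lambda|\sin\theta|$ almost everywhere. Let $\sum_{k\ge0}h_k\cos k\theta$ be its Fourier series. Integration by parts shows that $h'$ has sine coefficients $-kh_k$. The inequalities of Bessel and Cauchy–Schwarz give

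$$\sum_{k\ge1}k^2h_k^2\le\frac2\pi\int_0^\pi h'(\theta)^2\,d\theta\le\Lambda^2,\qquad \sum_{k>n}|h_k|\le\Lambda\Big(\sum_{k>n}\frac1{k^2}\Big)^{1/2}\le\frac{\Lambda}{\sqrt n}.$$

The series therefore converges absolutely and uniformly, and its sum is the continuous function $h$.

For each $k>n$, replace $\cos k\theta$ in the series by $\cos k'\theta$, where $0\le k'\le n$ and $k'\equiv\pm k\pmod{2n}$. This changes no value at the angles $j\pi/n$ and leaves a polynomial of degree at most $n$ in $\cos\theta$. The result is thus $I_ng$, written in the variable $\theta$. It differs from $h$ by at most $2\sum_{k>n}|h_k|\le2\Lambda/\sqrt n$, and its coefficients are bounded by $\sum_{k\ge0}|h_k|$. ∎

In particular, an agent that knows a Lipschitz constant $L_i$ of $f_i$ certifies (3) by doubling until $m_i\ge(L_i(b-a)/\epsilon_1)^2$.

### B. The Sampled Test

The implementation in [1, Eq. (11)] accepts the degree $n$ once $|I_nf_i-f_i|\le\epsilon_1$ on the finite set $S_{2n}\setminus S_n$. The authors note that (3) may then fail in special cases. The conclusion of the theorem can fail with it.

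Let $X_i=[-1,1]$ and $f_i=\epsilon(T_8-1)$ for every $i$. This polynomial vanishes on $S_4\supset S_2$, so the sampled test accepts the zero proxy at $n=2$. Every agent returns $0$, whereas $f^*=-2\epsilon$.

No other deterministic rule based only on finitely many function values avoids this, by the standard argument recalled in [11]. Run the rule with all objectives equal to zero. Then subtract from every objective the same tent function of height $3\epsilon$, supported in $X$ away from the queried points. The output is unchanged while $f^*$ drops by $3\epsilon$, so one of the two runs has error greater than $\epsilon$.

### C. The Multivariate Extension

Appendix A uses only the linearity of $\Phi$ and the bound (2). It therefore applies unchanged to any $m+1$ continuous basis functions bounded by one on a compact set, such as products of Chebyshev polynomials on a cube. One still has to construct proxies satisfying (3) and minimize the final proxy. If that minimization has error $\epsilon_3$, the total error is at most $\epsilon_1+\epsilon_2+\epsilon_3$.

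## VI. Conclusion

We proved the accuracy theorem for CPCA by comparing two averages of the vectors whose diameter the stopping test measures. The same comparison gives termination and the logarithmic number of rounds. The uniform accuracy of the local proxies, used here as in [1], is always attainable. Certifying it requires information beyond finitely many samples, such as a Lipschitz constant.

## Appendix

### A. Proof of Theorem 1

Let $\bar p=\frac1N\sum_jp_j^0$ and $\Delta_l=\max_{j,k}\|p_j^{lU}-p_k^{lU}\|_\infty$ for $l\ge0$. At time $(l+1)U$, the vectors $r_i$ and $s_i$ being tested are the coordinatewise maximum and minimum of $p_1^{lU},\dots,p_N^{lU}$. Hence, for every agent, test (5) reads $\Delta_l\le\delta$. By (4), and because the columns of $W$ sum to one,

$$p_i^{(l+1)U}=\sum_jA_{ij}\,p_j^{lU},\qquad \bar p=\sum_j\frac1N\,p_j^{lU}. \tag{6}$$

*Termination.* Any two rows of $A$ have inner product at least $\gamma>0$. Lemma 1, applied to these rows and $z_j=p_j^{lU}$, gives

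$$\Delta_{l+1}\le(1-\gamma)\Delta_l. \tag{7}$$

So there is a first $l$ with $\Delta_l\le\delta$, and all agents stop at $K=(l+1)U$.

*Accuracy.* For this $l$, Lemma 1 applied to the two averages in (6) gives $\|p_i^K-\bar p\|_\infty\le\delta$. We finish as in [1]. By (2) and (3),

$$\|\Phi p_i^K-f\|_X\le\|\Phi(p_i^K-\bar p)\|_X+\frac1N\sum_j\|\Phi p_j^0-f_j\|_X\le(m+1)\delta+\epsilon_1=\epsilon.$$

Taking minima over $X$ in $f-\epsilon\le\Phi p_i^K\le f+\epsilon$ yields $|f_e^*-f^*|\le\epsilon$. ∎

### B. Proof of Theorem 2

The grids $S_2\subset S_4\subset\cdots$ are nested. All interpolants formed by agent $i$ thus use $m_i+1$ function values in total, or $2m_i+1$ if the sampled test is also run.

Finding $X$ takes $U$ rounds. By (7), $\Delta_l\le e^{-\gamma l}\Delta_0$, so

$$K\le U\left(1+\left\lceil\frac1\gamma\ln\max\Big\{1,\frac{(m+1)\Delta_0}{\epsilon_2}\Big\}\right\rceil\right).$$

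By Lemma 2, $\Delta_0$ is bounded independently of the degrees, and hence of $\epsilon$. Therefore $U+K=\mathcal O(\log\frac m\epsilon)$. ∎

## References

[1] Z. He, J. He, C. Chen, and X. Guan, "Distributed nonconvex optimization: Gradient-free iterations and $\epsilon$-globally optimal solution," arXiv:2008.00252.

[2] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. IEEE*, vol. 106, no. 5, 2018.

[3] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," in *Proc. 45th Annu. Allerton Conf. Commun., Control, Comput.*, 2007.

[4] G. Saraswat, V. Khatana, S. Patel, and M. V. Salapaka, "Distributed finite-time termination for consensus algorithm in switching topologies," arXiv:1909.00059.

[5] J. Melbourne, G. Saraswat, V. Khatana, S. Patel, and M. V. Salapaka, "Convex decreasing algorithms: Distributed synthesis and finite-time termination in higher dimension," arXiv:2007.13050.

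[6] R. L. Dobrushin, "Central limit theorem for nonstationary Markov chains. I," *Theory Probab. Appl.*, vol. 1, no. 1, 1956.

[7] S. Gaubert and Z. Qu, "Dobrushin's ergodicity coefficient for Markov operators on cones," arXiv:1307.4649.

[8] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[9] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge Univ. Press, 2004.

[10] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977.

[11] É. de Montbrun and S. Gerchinovitz, "Certified multi-fidelity zeroth-order optimization," arXiv:2308.00978.
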